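# Private Distributed MMD Summarization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A data marketplace needs small summaries of private datasets, so that a consumer can find the sources that match a target task. We study how $K$ mutually distrustful owners, holding $n$ records in $\mathbb R^d$ between them, can publish a summary within Maximum Mean Discrepancy (MMD) $\alpha$ of their data. For the Gaussian kernel we give an $(\epsilon,\delta)$-differentially private protocol that needs no trusted curator and no pool of candidate points. The protocol (a) outputs $O(\alpha^{-2})$ synthetic points from $n=\tilde O(\sqrt{Kd}/(\epsilon\alpha^2))$ records, which we prove optimal up to logarithmic factors; (b) does so in time polynomial in $n$ and $d$, plus a term $\exp(\tilde O(\alpha^{-2}))$ that depends only on $\alpha$; and (c) outputs an explicit kernel mean embedding of the same accuracy in fully polynomial time, using an additional number of records that does not depend on $d$. If one-way functions exist, no fully polynomial-time algorithm can output points. The main tool is a private reduction of any dataset to dimension $\tilde O(\alpha^{-2})$. The guarantee for points extends to the Laplace, Matérn and inverse multiquadric kernels.

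## 1 Introduction

Institutions that hold sensitive data often want to show what their data looks like without handing it over. Suppose a new clinic wants to train a model for its own patients, and several hospitals offer data from different populations. Before buying anything, the clinic must learn which hospitals, or which mixture of them, resemble its population. If the hospitals publish private summaries, this clinic and any later one can compare them with a validation set at no further privacy cost.

Sarpatwar et al. [24] formalized this setting as distributed data summarization under covariate shift, with closeness measured by MMD. In their protocol a trusted curator collects raw points through a greedy auction, and their approximation guarantee assumes a nearly diagonal kernel matrix. The greedy search is feasible because the raw records serve as its candidates.

A public summary cannot consist of raw records. Its points must be found somewhere in $\mathbb R^d$, and exhaustive search takes time exponential in $d$. For other accuracy measures this difficulty is inherent: Ullman and Vadhan [26] showed that private synthetic data preserving all two-way marginals is cryptographically hard to produce, even at constant accuracy. We show that for MMD the dimension is not an obstacle.

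**Our Contributions:** For arbitrary datasets and the Gaussian kernel we prove the following.

1. The number of records needed for MMD error $\alpha$ is $\tilde\Theta(\sqrt{Kd}/(\epsilon\alpha^2))$. The lower bound covers all interactive protocols.
2. With this number of records, a summary of $O(\alpha^{-2})$ equally weighted points can be computed in time $\mathrm{poly}(n,d)+\exp(\tilde O(\alpha^{-2}))$.
3. With $\tilde O(\sqrt K\alpha^{-4-o(1)}/\epsilon)$ more records, a function within $\alpha$ of the kernel mean embedding in RKHS norm can be computed in time $\mathrm{poly}(n,d,1/\alpha)$.
4. If one-way functions exist, the time in item 2 cannot be made polynomial in $1/\alpha$, for any polynomial number of records.

To our knowledge, items 2 and 3 are new even for one trusted owner.

**Prior Work:** *Private synthetic data in MMD:* Balog et al. [3] proposed releasing data through kernel mean embeddings and proved consistency. Later methods fit a generator to noisy Fourier or Hermite features by nonconvex optimization [17, 27]. Ding, He and Zhu [13] obtain minimax rates for several kernels in fixed dimension. Our interest is in growing dimension.

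*Query release:* The projection mechanism [20], which also has a local version [5], attains the rate in item 1 when it is run on a net of size exponential in $d$. Our greedy step is its Frank–Wolfe form [14], run on a net whose size is bounded in terms of $\alpha$ alone. Boedihardjo, Strohmer and Vershynin [6] also combine a principal subspace with a net. They obtain polynomial-time synthetic data for the average error of low-order marginals.

*Kernel density release:* Private sketches can evaluate a kernel density estimate efficiently in high dimension [2, 19, 28]. They control pointwise error, which is weaker than error in MMD.

*Tools:* We use hashing for private clustering [11, 21], iterated clipping [4], noisy principal components [15], random Fourier features [23], herding [10] and ball growing [1]. Compressing a tensor one factor at a time is the tensor-train method [22], which has been applied to moment tensors in non-private learning [12, 18]. Our statistical lower bound combines the many-groups construction of [8] with a Fisher information argument of the kind used in [9].

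## 2 Problem Setting

There are $K$ owners with datasets $D_1,\dots,D_K$ of public sizes, containing $n$ records in total. Each record is a point $x\in\mathbb R^d$ with $|x|\le\Lambda$, where $\Lambda\ge2$. The datasets are arbitrary and may differ from each other in any way. We write $\mathbb E$ for the average over all $n$ records.

After rescaling, the kernel is $k(x,y)=e^{-|x-y|^2/2}$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), let $\phi(x)=k(x,\cdot)$, and let $\mu=\mathbb E\,\phi(x)$ be the kernel mean embedding.

**Definition:** The *MMD error* of $\hat\mu\in\mathcal H$ is $\|\hat\mu-\mu\|$. The MMD error of a summary $D_s$ of $p$ points is that of $\frac1p\sum_{y\in D_s}\phi(y)$.

*Differential Privacy:* All messages are broadcast, and the output is computed from the transcript $\mathcal W$.

**Definition:** A protocol is $(\epsilon,\delta)$-*differentially private* if, for any two inputs that differ in one record, their transcripts satisfy $\Pr[\mathcal W\in E]\le e^\epsilon\Pr[\mathcal W'\in E]+\delta$ for every event $E$.

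*Main Problem:* How many records, and how much time, does such a protocol need to reach MMD error $\alpha$?

The protocol may be run by any group of owners, or by a consumer on a validation set. If each source publishes a summary with error $\alpha$, then every mixture of the sources is known to within $\alpha$, by the triangle inequality.

**Our Approach:**

*Greedy Algorithm Without Privacy:* Herding repeatedly adds the point where the current summary most underestimates $\mu$. It reaches error $O(\alpha)$ in $\alpha^{-2}$ steps, and it only needs to search among the records.

*Challenges:* A private algorithm cannot select a record. It could instead expand the kernel in a Taylor series, but degree $j$ contributes about $d^j/j!$ coefficients, and the degree needed grows with $\Lambda$ and $1/\alpha$.

*Our Solution:* We project each record onto a subspace and lower its weight according to the distance it moved. The error depends only on the largest eigenvalue of the residual second moment. It can therefore be small even when every record moves far.

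**Theorem 1.** *Let $P$ be the orthogonal projection onto a subspace of $\mathbb R^d$, and let $\chi(x)\in\{0,1\}$ select any set of records. Put $\zeta=x-Px$. Then*
$$\Big\|\mathbb E\big[\chi\,\big(\phi(x)-e^{-|\zeta|^2/2}\phi(Px)\big)\big]\Big\|^2\le\big\|\mathbb E[\chi\,\zeta\zeta^{\top}]\big\|_{\rm op}.$$

We first find a few centers near all records that matter to $\mu$. Principal components of the displacements from these centers then give a subspace of dimension $\tilde O(\alpha^{-2})$. Inside it we either run the greedy algorithm on a grid, or compress the Taylor series one degree at a time.

## 3 The Protocol

Throughout, $0<\alpha\le1/2$, $0<\epsilon\le1$ and $0<\delta\le1/e$. Set
$$L=\lceil\log_2(1/\alpha)\rceil,\quad R_0=2\sqrt L,\quad b=3L+20,\quad w=100\,bR_0,$$
$$R=20w,\quad r=1+L\lceil5/\alpha^2\rceil,\quad p=\lceil\alpha^{-2}\rceil .$$
Thus $R=O(L^{3/2})$. In sample sizes, $\tilde O$ hides factors polynomial in $L$, $\log\Lambda$ and $\log(1/\delta)$. In dimensions and exponents it hides only powers of $L$. Running times count operations on real numbers.

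**Noisy means:** The records are accessed through one primitive. For a public function $F$ with values in a Euclidean unit ball, NoisyMean$(F)$ asks owner $i$ to broadcast $\sum_{x\in D_i}F(x)+\mathcal N(0,\sigma_0^2I)$. It returns the sum of these messages divided by $n$, which is
$$\mathbb EF+\mathcal N(0,\sigma^2I),\qquad\sigma=\sigma_0\sqrt K/n.$$
An algorithm that makes at most $T$ calls uses $\sigma_0^2=54\,T\ln(1/\delta)/\epsilon^2$. Functions with disjoint supports can be stacked as blocks of one call. Matrix-valued results are symmetrized. If we ask for more leading eigenvectors than a matrix has, we take all of them.

**The Hash Function $\mathfrak h_0$:** For $j\le b$, draw independent $\gamma_j\sim\mathcal N(0,I_d)$ and $\tau_j$ uniform in $[0,w]$. Define
$$\mathfrak h_0(x)=\big(\lfloor(\langle\gamma_j,x\rangle+\tau_j)/w\rfloor\bmod2\big)_{j\le b}.$$
Its $2^b=O(\alpha^{-3})$ preimages are called *buckets*. Write $\mathrm{clip}(u)=u/\max(1,|u|)$.

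> **Algorithm 1: Reducing the dimension.**
>
> 1. Perform Steps 2 and 3 for each of $L$ independent copies of $\mathfrak h_0$.
> 2. In one call, obtain the noisy fraction $\hat q_A$ of records in each bucket $A$. Keep the buckets with $\hat q_A\ge\alpha^2/4$, but at most $\lceil5/\alpha^2\rceil$ of them.
> 3. Start from $c_A=0$. For $\rho=\Lambda,\Lambda/2,\dots$ while $\rho\ge R$, update all kept buckets in one call:
> $$c_A\leftarrow c_A+\frac{2\rho}{\hat q_A}\,\mathrm{NoisyMean}\Big(\mathbf 1[x\in A]\ \mathrm{clip}\frac{x-c_A}{2\rho}\Big).$$
> 4. The *centers* are the origin and all the points $c_A$. Let $c(x)$ be the center nearest to $x$. Set $\chi(x)=1$ if $|x-c(x)|\le R$, and call such a record *active*. Otherwise set $\chi(x)=0$.
> 5. Compute NoisyMean$\big(\chi(x)(x-c(x))(x-c(x))^\top/R^2\big)$. Let $U$ be the span of its $\lceil R^2/\alpha^2\rceil$ leading eigenvectors and the centers.

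There are at most $r$ centers, and $d_0=\dim U=O(L^3/\alpha^2)$. Let $P$ be the projection onto $U$, and give each record the weight $\lambda(x)=\chi(x)e^{-|x-Px|^2/2}$.

**The Hash Function $\mathfrak h_1$:** Identify $U$ with $\mathbb R^{d_0}$. Let $\mathcal G$ consist of the points of $(\alpha/\sqrt{d_0})\mathbb Z^{d_0}$ within distance $R+1$ of a center, so that $\log|\mathcal G|=O(d_0L)$. Draw $M=\lceil2\alpha^{-4}\ln(2000|\mathcal G|^2)\rceil$ standard Gaussian vectors $\omega_j$ in $U$, and define
$$\mathfrak h_1(a)=M^{-1/2}\big(\cos\langle\omega_j,a\rangle,\ \sin\langle\omega_j,a\rangle\big)_{j\le M}.$$

> **Algorithm 2: Computing a summary of $p$ points.**
>
> 1. Let $a(x)$ be the lattice point nearest to $Px$. Compute $g=\mathrm{NoisyMean}\big(\lambda(x)\,\mathfrak h_1(a(x))\big)$.
> 2. For $t=1,\dots,p$, choose $u_t\in\mathfrak h_1(\mathcal G)\cup\{0\}$ to maximize $\langle(t-1)g-\sum_{i<t}u_i,\ u_t\rangle$.
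> 3. If $u_t=\mathfrak h_1(a)$, add $a$ to $D_s$. If $u_t=0$, add the filler point $3te_1$.

The fillers stand for the part of the data that is too diffuse for the kernel to detect.

**Anchors:** The last algorithm expands the kernel around several points. Errors made around nearby points could reinforce each other, so we first group the centers. Put
$$h=\lceil\sqrt{\log_2r}\,\rceil,\qquad R_t=100^tR,\qquad J_t=\lceil20R_t^2\rceil,$$
$$J=J_h,\qquad H=h2^h,\qquad m=\lceil HJ^2/\alpha^2\rceil .$$
Both $H$ and $J$ are $2^{O(\sqrt L)}$.

Let $N_t(c)$ be the number of centers within distance $R_t$ of a center $c$. Since $N_h(c)\le r\le2^{h^2}$, some $t\in\{0,\dots,h-1\}$ satisfies $N_{t+1}(c)\le2^hN_t(c)$. The first such $t$ is the *level* of $c$.

Among the centers of level $t$, choose a maximal set with pairwise distances greater than $2R_t$. These are the *anchors* of level $t$. Assign each center of level $t$, together with its active records, to one of these anchors within distance $2R_t$. The records are then within $3R_t$ of their anchor.

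For an active record with anchor $c$, put
$$y=Px-c,\qquad v=y/|y|,\qquad a_j=e^{-|y|^2/2}|y|^j/\sqrt{j!},$$
with $v=0$ if $y=0$. The numbers $a_j^2$ form a Poisson distribution with mean $|y|^2$.

> **Algorithm 3: Computing an embedding.**
>
> Run the following for every anchor $c$, on the records assigned to it. Let $t$ be its level. The anchors share each call.
>
> 1. Each record starts with the scalar $u_0=1$.
> 2. For $j=1,\dots,J_t$, compute NoisyMean$\big((u_{j-1}\otimes v)(u_{j-1}\otimes v)^\top\big)$. Let the columns of $W_{c,j}$ be its $m$ leading orthonormal eigenvectors. Each record sets $u_j=W_{c,j}^\top(u_{j-1}\otimes v)$.
> 3. Compute $(g_{c,j})_{0\le j\le J_t}=\mathrm{NoisyMean}\big((\lambda a_ju_j)_{0\le j\le J_t}\big)$.
>
> Output the function
> $$\hat\mu(z)=\sum_ck(c,z)\sum_j\frac{\langle g_{c,j},f_{c,j}(z)\rangle}{\sqrt{j!}},$$
> where $f_{c,0}=1$ and $f_{c,j}(z)=W_{c,j}^\top\big(f_{c,j-1}(z)\otimes(Pz-c)\big)$.

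**Theorem 2.** *The protocol has the following guarantees for all $K$, all $d$ and all datasets.*

**(Differential Privacy)** *The joint transcript of Algorithms 1–3 is $(\epsilon,\delta)$-differentially private. An owner keeps this guarantee even if all other participants collude.*

**(Summary Guarantee)** *If $n\ge\tilde O\big(\sqrt{Kd}/(\epsilon\alpha^2)\big)$, then with probability at least $0.99$, Algorithms 1 and 2 output $\lceil\alpha^{-2}\rceil$ points with MMD error $O(\alpha)$. They use $O(L\log\Lambda)$ rounds and time*
$$\mathrm{poly}(n,d,1/\alpha,\log\Lambda)+\exp\big(O(L^4/\alpha^2)\big).$$

**(Embedding Guarantee)** *If*
$$n\ge\tilde O\Big(\frac{\sqrt K}{\epsilon}\Big(\frac{\sqrt d}{\alpha^2}+\frac{2^{O(\sqrt L)}}{\alpha^4}\Big)\Big),$$
*then with probability at least $0.99$, Algorithms 1 and 3 output $\hat\mu\in\mathcal H$ with MMD error $O(\alpha)$. Computing $\hat\mu$, and evaluating it at a point, take time $\mathrm{poly}(n,d,1/\alpha,\log\Lambda)$.*

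The constants in $O(\alpha)$ are absolute, so rescaling $\alpha$ gives error $\alpha$.

**Differences between the Embedding and a Density Sketch:** A density sketch approximates the values $\mu(z)$. The embedding guarantee implies this, because $|\hat\mu(z)-\mu(z)|\le\|\hat\mu-\mu\|$. It also gives $|\langle\hat\mu,f\rangle-\mathbb Ef(x)|=O(\alpha)\|f\|$ for every $f\in\mathcal H$ at once, including functions chosen after the release. Pointwise accuracy alone does not imply that.

**Extension to Other Radial Kernels.** Consider a kernel $\int e^{-|x-y|^2/(2s^2)}\,\pi(ds)$, where $\pi$ is a distribution on bandwidths that we can sample.

**Theorem 3.** *Suppose $\pi([\alpha^B,\alpha^{-B}])\ge1-\alpha^2$ for a constant $B$. Then the privacy and summary guarantees hold for this kernel, with an extra factor $\mathrm{poly}(L)$ in the number of rounds and in the exponent of the running time. Constants may depend on $B$.*

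This covers the Laplace and Matérn kernels, for which $s^2$ is Gamma distributed. It also covers the inverse multiquadric kernels, for which $s^{-2}$ is Gamma distributed.

## 4 Lower Bounds

The sample size in the summary guarantee is optimal up to logarithmic factors in $K$, $d$, $\epsilon$ and $\alpha$ together.

**Theorem 4.** *Let $\alpha\le1/100$, $\Lambda\ge\alpha^{-2}$, $n\ge\alpha^{-2}$ and $\delta\le\epsilon^2\alpha^2/d$, and let each owner hold $n/K$ records. Suppose an $(\epsilon,\delta)$-differentially private protocol has MMD error at most $\alpha$ with probability $0.99$ on every input. Then $n=\Omega\big(\sqrt{Kd}/(\epsilon\alpha^2)\big)$, whatever its running time and number of rounds.*

The difference between the two running times in Theorem 2 is also necessary.

**Theorem 5.** *If one-way functions exist, there is a constant $c>0$ with the following property. Let $n=n(d)$ be a polynomial and let $\delta$ be negligible in $d$. No polynomial-time $(1,\delta)$-differentially private algorithm outputs, with probability $0.99$ on every input, a nonnegatively weighted set of points with MMD error at most $c/d^2$. This holds even for $K=1$ and records of unit length.*

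Algorithms 1 and 3 reach error $c/d^2$ with polynomially many records and in polynomial time.

## 5 Discussion

Private summarization in Gaussian MMD needs a number of records that grows like $\sqrt d$, and time that is polynomial in $d$. Distributing the data among $K$ distrustful owners costs a factor $\sqrt K$ in the number of records.

We have not obtained the optimal sample size and fully polynomial time together in every regime. The embedding guarantee matches Theorem 4 when $d\ge\alpha^{-4-o(1)}$, and we do not know whether its extra term can be removed. We also do not know whether points with signed weights can be found in fully polynomial time. The constants are not optimized, and we report no experiments.

## Appendix A: Preliminaries

We use the standard description of $\mathcal H$ [25]. Its elements are the functions $F(z)e^{-|z|^2/2}$, where $F=\sum_\beta F_\beta z^\beta$, with squared norm $\sum_\beta\beta!\,F_\beta^2$. In this inner product on power series, multiplication by $z_i$ is adjoint to $\partial_i$. Translations and rotations are isometries of $\mathcal H$, and $\|\phi(x)-\phi(x')\|\le|x-x'|$.

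For a point $c$ and a sequence $A=(A_j)_{j\ge0}$ of tensors of order $j$, define
$$(S_cA)(z)=k(c,z)\sum_j\langle A_j,(z-c)^{\otimes j}\rangle/\sqrt{j!}.$$
The sequence $\big(k(c,z)(z-c)^{\otimes j}/\sqrt{j!}\big)_j$ is a feature map for $k$. Hence $\|S_cA\|^2\le\|A\|^2=\sum_j\|A_j\|^2$.

**Lemma 1.** *For functions $u,v$ from the records to Hilbert spaces,*
$$\|\mathbb E[u\otimes v]\|^2\le\|\mathbb E[uu^\top]\|_{\rm op}\ \mathbb E\|v\|^2 .$$

*Proof.* Let $v_i$ be the coordinates of $v$ in an orthonormal basis. For a unit vector $f$, Cauchy–Schwarz gives $\langle f,\mathbb E[uv_i]\rangle^2\le\mathbb E\langle f,u\rangle^2\,\mathbb Ev_i^2$. Thus $\|\mathbb E[uv_i]\|^2\le\|\mathbb E[uu^\top]\|_{\rm op}\,\mathbb Ev_i^2$. Sum over $i$. ∎

**Lemma 2.** *Let $\Sigma\succeq0$, and let $\tilde\Sigma$ be symmetric with $\|\tilde\Sigma-\Sigma\|_{\rm op}\le\eta$. Let $Q$ project onto the orthogonal complement of the $\ell$ leading eigenvectors of $\tilde\Sigma$. Then $\|Q\Sigma Q\|_{\rm op}\le\mathrm{tr}(\Sigma)/\ell+2\eta$.*

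*Proof.* For a unit vector $f$ in the range of $Q$, the value $f^\top\Sigma f$ exceeds the $(\ell+1)$-st eigenvalue of $\tilde\Sigma$ by at most $\eta$. By Weyl's inequality, that eigenvalue is at most $\mathrm{tr}(\Sigma)/\ell+\eta$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Privacy and noise

Every function passed to NoisyMean is determined by public randomness and earlier messages, and has norm at most 1 on every input. In Algorithm 3 this follows from $|u_j|\le1$ and $\sum_ja_j^2\le1$. So each message is a Gaussian mechanism with sensitivity 2.

We use three facts from [7]. Such a mechanism satisfies $(2/\sigma_0^2)$-zero-concentrated differential privacy (zCDP). These parameters add under adaptive composition. Finally, $\kappa$-zCDP implies $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-differential privacy.

The three algorithms together have $\kappa=\epsilon^2/(9\ln(1/\delta))$, which gives privacy parameter at most $\epsilon/9+2\epsilon/3<\epsilon$. The argument uses only the owner's own noise, so it also covers collusion.

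For accuracy we need the following events.

- **(N1)** In Algorithm 1, each bucket's noise in Steps 2 and 3 has norm at most $\alpha^2/100$.
- **(N2)** In Algorithm 1, the noise in Step 5 has operator norm at most $\alpha^2/R^2$.
- **(N3)** In Algorithm 2, the noise $Z$ satisfies $|\langle Z,\mathfrak h_1(a)\rangle|\le\alpha^2$ for all $a\in\mathcal G$.
- **(N4)** In Algorithm 3, each anchor's noise in Step 2 has operator norm at most $1/m$. The whole noise vector in Step 3 has squared norm at most $\alpha^2/H$.

A standard Gaussian vector in dimension $N$ has norm at most $\sqrt N+t$, except with probability $e^{-t^2/2}$. The same holds for the operator norm of a symmetrized $N\times N$ Gaussian matrix, with bound $2\sqrt N+t$. There are $\mathrm{poly}(1/\alpha)\log\Lambda$ blocks, so $t=\tilde O(1)$ suffices for a union bound. For (N3), a union bound over $\mathcal G$ gives $O(\sigma\sqrt{d_0L})$, and $d_0\le d$.

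Thus (N1)–(N3) require only $1/\sigma\ge\tilde O(\sqrt d/\alpha^2)$. Algorithms 1 and 2 make $O(L\log\Lambda)$ calls, so the stated sample size ensures this.

In (N4), the matrices have order at most $md_0$ and the final vector has dimension at most $r(J+1)m$. It therefore suffices that
$$1/\sigma\ge\tilde O\big(m\sqrt{md_0}+\sqrt{HrJm}/\alpha\big)=\tilde O\big(2^{O(\sqrt L)}\alpha^{-4}\big).$$
Algorithm 3 makes at most $J+1$ calls, so the sample size in the embedding guarantee ensures this. In both cases we choose constants so that the required events hold with probability at least $0.995$.

### B.2 Guarantees for Algorithm 1

**Lemma 3.** *Except with probability $0.001$ over the hashes, (N1) implies $\|\mathbb E[(1-\chi)\phi]\|=O(\alpha)$.*

*Proof.* Call a record *dense* if at least $\alpha^2n$ records lie within distance $R_0$ of it. If $x$ is not dense, then $\mu(x)\le\alpha^2+e^{-R_0^2/2}\le2\alpha^2$. Since $k\ge0$, any set $X$ of non-dense records satisfies
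$$\|\mathbb E[\mathbf 1_X\phi]\|^2\le\mathbb E[\mathbf 1_X\,\mu(x)]\le2\alpha^2 .$$
It remains to show that at most $1000\alpha n$ dense records are inactive.

*Collisions.* Given $\gamma_j$, the $j$-th bits of $\mathfrak h_0(x)$ and $\mathfrak h_0(x')$ differ with probability $\mathrm{dist}(u,2\mathbb Z)$, where $u=\langle\gamma_j,x-x'\rangle/w$. If $|x-x'|\le R_0$, the points are therefore separated with probability at most $bR_0/w=1/100$.

If $|x-x'|>w$, then $u$ is a centered Gaussian of variance greater than 1. The series
$$\mathrm{dist}(u,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{i\ \rm odd}\frac{\cos(\pi iu)}{i^2}$$
shows that each bit differs with probability at least $\frac12(1-e^{-\pi^2/2})>0.49$. The points then collide with probability at most $0.51^b\le\alpha^2/10^4$.

Say that the bucket $A$ containing a dense record $x$ is *good for $x$* if two conditions hold. It contains a fraction $q\ge\alpha^2/2$ of all records, and at most $\alpha^2n/100$ of its records are farther than $w$ from $x$. Two applications of Markov's inequality show that this has probability at least $0.97$.

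So $x$ has no good bucket among the $L$ copies with probability at most $0.03^L\le\alpha^5$. By Markov's inequality, the fraction of such records is at most $1000\alpha$, except with probability $0.001$.

*Refinement.* Under (N1), a bucket that passes the test in Step 2 contains at least $0.24\alpha^2n$ records. The cap on the number of buckets is therefore not exceeded. Every good bucket is kept, with $\hat q_A\ge0.49\alpha^2$ and $|q/\hat q_A-1|\le1/49$.

Let $A$ be good for $x$. We claim that $|c_A-x|\le\rho$ at the start of each iteration. This holds initially. Suppose it holds for some $\rho\ge R$.

Records within $w$ of $x$ are not clipped, because $\rho+w\le2\rho$. Each other record $x'$ contributes a vector $2\rho\,\mathrm{clip}((x'-c_A)/2\rho)$ that is within $3\rho$ of $x-c_A$. These records form at most $1/50$ of the bucket. Adding the errors from $\hat q_A$ and from the noise, the new distance to $x$ is at most
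$$w+\frac{3\rho}{50}+\frac{2\rho}{49}+\frac{2\rho}{49}<\frac\rho2,$$
since $w\le\rho/20$. This proves the claim. When the loop ends we have $|c_A-x|<R$, so $x$ is active. ∎

**Lemma 4.** *Under (N2) and the conclusion of Lemma 3, the function $\mu_1=\mathbb E[\lambda(x)\phi(Px)]$ satisfies $\|\mu-\mu_1\|=O(\alpha)$.*

*Proof.* The matrix $\Sigma=\mathbb E[\chi\,(x-c(x))(x-c(x))^\top]$ has trace at most $R^2$, and its noisy version has error at most $\alpha^2$. The subspace $U$ contains the centers, so $\zeta=x-Px=(I-P)(x-c(x))$. It also contains the chosen eigenvectors, so Lemma 2 gives
$$\|\mathbb E[\chi\,\zeta\zeta^\top]\|_{\rm op}\le3\alpha^2.\tag{1}$$
Theorem 1 now gives $\|\mathbb E[\chi\phi]-\mu_1\|\le\sqrt3\,\alpha$. Combine this with Lemma 3. ∎

### B.3 The summary guarantee

Extend $\phi$ and $\mathfrak h_1$ linearly to measures. The measure $\nu=\mathbb E[\lambda(x)\delta_{a(x)}]$ is supported on $\mathcal G$ and has mass at most 1. Rounding moves a point by at most $\alpha$, so $\|\phi(\nu)-\mu_1\|\le\alpha$.

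Let $g^*=\mathfrak h_1(\nu)$, so that $g=g^*+Z$. Put $E_t=tg^*-\sum_{i\le t}u_i$. The vector $g^*$ lies in the convex hull of $\mathfrak h_1(\mathcal G)\cup\{0\}$, so the choice of $u_t$ gives
$$\langle E_{t-1}+(t-1)Z,\ u_t-g^*\rangle\ge0 .$$
By (N3), $\langle E_{t-1},g^*-u_t\rangle\le2(t-1)\alpha^2$. Hence
$$|E_t|^2\le|E_{t-1}|^2+4(t-1)\alpha^2+4,$$
and summing gives $|E_p/p|^2\le2\alpha^2+4/p\le6\alpha^2$.

By Hoeffding's inequality and the choice of $M$, with probability $0.999$ all pairs $a,a'\in\mathcal G$ satisfy
$$|\langle\mathfrak h_1(a),\mathfrak h_1(a')\rangle-k(a,a')|\le\alpha^2 .$$
Let $\nu'$ put mass $1/p$ on each selected grid point. Then $\nu-\nu'$ has $\ell_1$ norm at most 2, and $\mathfrak h_1(\nu-\nu')=E_p/p$. Therefore $\|\phi(\nu-\nu')\|^2\le10\alpha^2$.

The fillers contribute a function of squared norm at most
$$\frac1p\Big(1+2\sum_{j\ge1}e^{-9j^2/2}\Big)\le2\alpha^2 .$$
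Together with Lemma 4, this gives MMD error $O(\alpha)$ with probability at least $0.99$.

The greedy search uses coordinates in $U$ and takes time $|\mathcal G|\,\mathrm{poly}(1/\alpha)=\exp(O(L^4/\alpha^2))$. All other steps take polynomial time.

### B.4 The embedding guarantee

The next lemma shows that errors at different anchors add almost orthogonally.

**Lemma 5.** *For each anchor $c$, of level $t$, let $A_c$ be a sequence of tensors of order at most $J_t$. Then*
$$\Big\|\sum_cS_cA_c\Big\|^2\le2H\sum_c\|A_c\|^2 .$$

*Proof.* Say that two anchors of level $t$ *conflict* if their distance is at most $99R_t$. In any set of anchors of level $t$, consider an anchor $c$ with smallest $N_t(c)$. The balls of radius $R_t$ around $c$ and around its conflicting anchors in the set are disjoint. Each contains at least $N_t(c)$ centers, and all lie within distance $R_{t+1}$ of $c$.

Since $N_{t+1}(c)\le2^hN_t(c)$, the anchor $c$ has at most $2^h-1$ conflicts in the set. The conflict graph can therefore be colored with $2^h$ colors. Over all levels, this splits the anchors into at most $H$ classes. Each class has a single level and no conflicts.

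Take two anchors $c,c'$ in a class of level $t$. Translate so that $c=0$ and $c'=\Delta$, where $|\Delta|>99R_t$. Write
$$S_cA_c=F(z)e^{-|z|^2/2},\qquad S_{c'}A_{c'}=G(z-\Delta)e^{-|z-\Delta|^2/2},$$
where $F$ and $G$ have degree at most $J_t$. Let $\partial_\Delta=\sum_i\Delta_i\partial_i$. In the inner product of Appendix A,
$$\langle S_cA_c,S_{c'}A_{c'}\rangle=e^{-|\Delta|^2/2}\big\langle F,\ e^{\langle\Delta,z\rangle}G(z-\Delta)\big\rangle=e^{-|\Delta|^2/2}\big\langle e^{\partial_\Delta}F,\ e^{-\partial_\Delta}G\big\rangle .$$
On polynomials of degree at most $J_t$, the operator $\partial_\Delta$ has norm at most $|\Delta|\sqrt{J_t}\le5R_t|\Delta|$. To see this, rotate $\Delta$ onto a coordinate axis and apply the operator to monomials. The inner product is therefore at most
$$e^{-|\Delta|^2/2+10R_t|\Delta|}\,\|A_c\|\|A_{c'}\|\le e^{-|\Delta|^2/3}\,\|A_c\|\|A_{c'}\|\le\frac1r\|A_c\|\|A_{c'}\|$$
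in absolute value. So within one class, $\|\sum_cS_cA_c\|^2\le2\sum_c\|A_c\|^2$. Apply Cauchy–Schwarz over the classes. ∎

*Truncation.* For a record with anchor $c$ of level $t$, expanding the exponential gives
$$\phi(Px)=\phi(c+y)=S_c\big((a_jv^{\otimes j})_{j\ge0}\big).$$
The Poisson mean $|y|^2$ is at most $9R_t^2$, so
$$\sum_{j>J_t}a_j^2\le2^{-J_t}\sum_j2^ja_j^2\le2^{-J_t}e^{9R_t^2}\le\alpha^2 .$$
Dropping the terms with $j>J_t$ therefore changes $\mu_1$ by at most $\alpha$.

*Compression.* Fix an anchor $c$. Let $\mathbb E_c$ denote $1/n$ times the sum over its records, and let $q_c=\mathbb E_c1$. We omit the index $c$ from $W_{c,j}$. Define isometries into $U^{\otimes j}$ by
$$V_0=1,\qquad V_j=(V_{j-1}\otimes I)W_j .$$
The part of a record discarded at step $j$ is
$$\beta_j=(V_{j-1}\otimes I)(I-W_jW_j^\top)(u_{j-1}\otimes v).$$
The true matrix in Step 2 has trace at most $q_c$. Lemma 2 and (N4) give $\|\mathbb E_c[\beta_j\beta_j^\top]\|_{\rm op}\le3/m$.

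From $V_ju_j=(V_{j-1}u_{j-1})\otimes v-\beta_j$, induction gives
$$v^{\otimes j}-V_ju_j=\sum_{i=1}^j\beta_i\otimes v^{\otimes(j-i)}.$$
Let $C_c$ be the sequence $\big(\mathbb E_c[\lambda a_j(v^{\otimes j}-V_ju_j)]\big)_{j\le J_t}$. Grouping terms by $i$, we obtain
$$C_c=\sum_{i=1}^{J_t}\mathbb E_c[\beta_i\otimes\psi_i],\qquad\psi_i=\big(\lambda a_jv^{\otimes(j-i)}\big)_{i\le j\le J_t}.$$
Since $\|\psi_i\|\le1$, Lemma 1 gives $\|C_c\|\le J\sqrt{3q_c/m}$. Hence
$$\sum_c\|C_c\|^2\le3J^2/m\le3\alpha^2/H .$$

*Conclusion.* By induction, $f_{c,j}(z)=V_j^\top(Pz-c)^{\otimes j}$. Thus $\hat\mu=\sum_cS_c\big((V_jg_{c,j})_j\big)$. It differs from the truncation of $\mu_1$ by two terms: $\sum_cS_cC_c$, and the image of the noise in Step 3.

By Lemma 5 and (N4), these terms have norms at most $\sqrt6\,\alpha$ and $\sqrt2\,\alpha$. Lemma 4 now gives $\|\hat\mu-\mu\|=O(\alpha)$. Algorithm 3 handles at most $rJ$ matrices of order at most $md_0$, so its time and the time to evaluate $\hat\mu$ are polynomial. This completes the proof of Theorem 2. ∎

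## Appendix C: Proof of Theorem 1

Put $\Xi(x)=\phi(x)-e^{-|\zeta|^2/2}\phi(Px)$. Expanding the four inner products gives
$$\langle\Xi(x),\Xi(x')\rangle=k(Px,Px')\,e^{-(|\zeta|^2+|\zeta'|^2)/2}\big(e^{\langle\zeta,\zeta'\rangle}-1\big).\tag{2}$$
Define
$$\psi(x)=e^{-|\zeta|^2/2}\,\phi(Px)\otimes\big(\zeta^{\otimes j}/\sqrt{(j+1)!}\big)_{j\ge0}.$$
Then $\|\psi(x)\|\le1$, and the right side of (2) equals $\langle\zeta\otimes\psi(x),\ \zeta'\otimes\psi(x')\rangle$. Therefore $\|\mathbb E[\chi\,\Xi]\|=\|\mathbb E[\chi\zeta\otimes\psi]\|$, and Lemma 1 finishes the proof. ∎

Note also that $\Xi(x)$ is orthogonal to $\phi(a)$ for every $a$ in the subspace. Hence $e^{-|\zeta|^2/2}\phi(Px)=\Pi\phi(x)$, where $\Pi$ is the orthogonal projection onto the closed span of these $\phi(a)$.

## Appendix D: Proof of Theorem 3

Let $s_-=\alpha^B$ and $s_+=\alpha^{-B}$, and let $\phi_s$ be the feature map at bandwidth $s$. The squared MMD for the mixture is the $\pi$-average of the squared Gaussian MMDs, and each of these is at most 2. We may therefore condition $\pi$ on $[s_-,s_+]$, at a cost of $O(\alpha^2)$.

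*Reduction.* Run Algorithm 1 on the records $x/s$ for each of the $O(L)$ values $s=s_+2^{-i}\ge s_-$, dividing its privacy budget among the runs. The expected total fraction of dense records without a good bucket is $O(L\alpha^5)=O(\alpha)$. So Lemma 3 holds for all runs together.

Let $\chi_s$ indicate the active records of run $s$. Let $U$ be the sum of the subspaces found. If its codimension is less than $p$, replace it by $\mathbb R^d$. In either case $d_0=\dim U=O(L^4/\alpha^2)$.

Fix a run $s$ and a bandwidth $s'\in[s/2,s]$, and let $\Pi$ be the projection of Appendix C at bandwidth $s'$. By (1) and Theorem 1,
$$\|(I-\Pi)\,\mathbb E[\chi_s\phi_{s'}]\|^2\le12\alpha^2 .$$
A narrower Gaussian kernel is pointwise smaller, so $\|\mathbb E[(1-\chi_s)\phi_{s'}]\|=O(\alpha)$ by Lemma 3. The same bound holds with $\chi_{s_+}$ in place of $\chi_s$. Therefore, for every $s'\in[s_-,s_+]$, the embedding $\mathbb E\phi_{s'}$ is within $O(\alpha)$ of
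$$\mathbb E\big[\chi_{s_+}\Psi_{s'}(Px,|x-Px|)\big],\qquad\text{where }\ \Psi_s(a,\ell)=e^{-\ell^2/(2s^2)}\phi_s(a).$$

*Greedy selection.* Run Algorithm 2 on pairs $(a,\ell)$ in a grid of mesh $\alpha s_-/\sqrt{d_0+1}$. Here $a$ is within $(R+1)s_+$ of a center of the widest run, and $0\le\ell\le(R+1)s_+$. If $U=\mathbb R^d$, allow only $\ell=0$. The logarithm of the grid size is $O(d_0L)$. Rounding costs $O(\alpha)$, because $\Psi_s$ is $(2/s)$-Lipschitz.

For the hash, draw independent $s_j\sim\pi$ and use
$$\mathfrak h_1(a,\ell)=M^{-1/2}\Big(e^{-\ell^2/(2s_j^2)}\big(\cos(\langle\omega_j,a\rangle/s_j),\ \sin(\langle\omega_j,a\rangle/s_j)\big)\Big)_{j\le M}.$$
It has norm at most 1. Its inner products are averages of independent terms in $[-1,1]$ with mean $\int\langle\Psi_s(a,\ell),\Psi_s(a',\ell')\rangle\,\pi(ds)$. The argument of Section B.3 therefore applies.

*Output.* Choose orthonormal vectors $o_1,\dots,o_p$ in $U^\perp$, unless $U=\mathbb R^d$. For a selected pair $(a_t,\ell_t)$, output $a_t+\ell_to_t$. By (2), the differences $\phi_s(a_t+\ell_to_t)-\Psi_s(a_t,\ell_t)$ are mutually orthogonal and have norm at most 1. They add at most $p^{-1/2}$ to the error at every bandwidth. Finally, space the fillers at distance $3s_+$. The total error is $O(\alpha)$. ∎

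## Appendix E: Proofs of the Lower Bounds

In this appendix $\mathbf E$ denotes probabilistic expectation.

### E.1 Proof of Theorem 4

*The hard distribution.* Let $N=\lfloor10^{-4}\alpha^{-2}\rfloor$, and let $c_a=10ae_1$ for $a\in[N]$. Fix $\theta\in[-\frac12,\frac12]^{N\times d}$. Draw each record independently as $x=c_a+\xi/\sqrt d$, where $a$ is uniform and $\xi\in\{\pm1\}^d$ has independent coordinates with mean $\theta_a$. Let $\mu_\theta=\mathbf E\phi(x)$. Then $\mathbf E\|\mu-\mu_\theta\|^2\le1/n\le\alpha^2$.

*Accuracy gives an estimator.* Define $\mathcal Tf=(\nabla f(c_a))_{a\in[N]}$ for $f\in\mathcal H$. The $(a,a')$ block of $\mathcal T\mathcal T^*$ is $(I-\Delta\Delta^\top)e^{-|\Delta|^2/2}$, where $\Delta=c_a-c_{a'}$. The block norms in each row sum to less than 2, so $\|\mathcal T\|^2\le2$.

Moreover, $\nabla\mu_\theta(c_a)=\mathbf E[(x-c_a)k(x,c_a)]$. Group $a$ contributes $\theta_a/(N\sqrt{ed})$ to this vector. The other groups contribute a vector of norm at most
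$$\frac2N\sum_{j\ge1}(10j+1)e^{-(10j-1)^2/2}\le\frac{10^{-10}}N .$$
Let $\hat\theta$ be the projection of $N\sqrt{ed}\,\mathcal T\hat\mu$ onto the cube. Then
$$\frac{|\hat\theta-\theta|}{\sqrt{Nd}}\le\min\big\{1,\ \sqrt{2eN}\,\|\hat\mu-\mu_\theta\|+2\cdot10^{-10}\big\}.$$
Splitting according to whether the protocol succeeds gives
$$\frac{\mathbf E|\hat\theta-\theta|^2}{Nd}\le0.01+\big(2\alpha\sqrt{2eN}+2\cdot10^{-10}\big)^2\le\frac1{80}.$$

Give the coordinates of $\theta$ independent priors with density $2\cos^2(\pi t)$, which has Fisher information $4\pi^2$. Let $I(\theta)$ be the trace of the Fisher information of the transcript. The van Trees inequality [16] states that the Bayes risk is at least
$$\frac{(Nd)^2}{\mathbf E\,I(\theta)+4\pi^2Nd}.$$
Its regularity conditions hold, because the law of the transcript is a finite mixture with positive weights that are polynomial in $\theta$. Hence some $\theta$ satisfies
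$$I(\theta)\ge40Nd.\tag{3}$$

*Privacy limits the information.* Fix this $\theta$. The score $s(x)$ of one record is supported on its group $a$, where its entries are $\xi_j/(1+\theta_{a,j}\xi_j)$. It has mean zero, norm at most $2\sqrt d$, and covariance at most $\frac4{3N}$ times the identity.

Let $n_0=n/K$, $S_i=\sum_{x\in D_i}s(x)$ and $G_i(\mathcal W)=\mathbf E[S_i\mid\mathcal W]$. The score of the transcript is $\sum_iG_i$. The likelihood of a transcript is a product of one factor for each owner, so the datasets are independent given $\mathcal W$. Thus $\mathbf E\langle G_i,G_{i'}\rangle=\mathbf E\langle S_i,S_{i'}\rangle=0$ for $i\ne i'$. It follows that $I(\theta)=\sum_i\Gamma_i$, where
$$\Gamma_i=\mathbf E|G_i|^2=\sum_{x\in D_i}\mathbf E\langle G_i(\mathcal W),s(x)\rangle .$$

Fix a record $x\in D_i$, and let $\mathcal W'$ be the transcript when $x$ is replaced by an independent copy. Put $Y=\langle G_i(\mathcal W),s(x)\rangle$ and $Y'=\langle G_i(\mathcal W'),s(x)\rangle$. Both are bounded by $4n_0d$. By independence, $\mathbf EY'=0$ and $\mathbf E[Y'^2]\le4\Gamma_i/(3N)$.

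Apply differential privacy separately to the positive and negative parts of $Y$. This gives
$$\mathbf EY\le\sinh(\epsilon)\,\mathbf E|Y'|+8\delta n_0d\le2\epsilon\sqrt{\Gamma_i/N}+8\delta n_0d .$$
Sum over the $n_0$ records and solve for $\Gamma_i$:
$$\Gamma_i\le4n_0^2\epsilon^2/N+16\delta n_0^2d\le20n_0^2\epsilon^2/N .$$
With (3), this gives $20Kn_0^2\epsilon^2/N\ge40Nd$. Hence $n\ge N\sqrt{2Kd}/\epsilon$. ∎

### E.2 Proof of Theorem 5

We use the following result of Ullman and Vadhan [26]. If one-way functions exist, there is a constant $\gamma_0>0$ such that the following task is impossible for every polynomial $n(d)$. The task is to map any dataset in $(\{\pm1\}^d)^n$ to a synthetic dataset over $\{\pm1\}^d$ that, with probability at least $1/2$, preserves all two-way marginals within $\gamma_0$. The map must run in polynomial time and be $(1,\delta)$-differentially private with negligible $\delta$.

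Suppose the algorithm in Theorem 5 exists. Apply it to the records $x=y/\sqrt d$, where $y\in\{\pm1\}^d$. Let $\nu$ be its output, and reweight it to $\nu'(dx)=e^{(1-|x|^2)/2}\nu(dx)$. Write $y=\sqrt d\,x$ for all points $x$.

Let $F$ be one of the polynomials $1$, $y_i$, $y_iy_j$ or $(y_i^2-1)^2$. By Appendix A, the function $Fe^{-|x|^2/2}$ has norm at most $6d^2$. Every record has unit length, so MMD error at most $c/d^2$ implies
$$\Big|\int F\,d\nu'-\mathbb EF\Big|\le10c .$$
In particular, $\nu'$ has mass $1\pm10c$, and $\int(y_i^2-1)^2\,d\nu'\le10c$.

Let $\bar y_i\in\{\pm1\}$ be the sign of $y_i$. We have $|y_i-\bar y_i|\le|y_i^2-1|$. Since $\nu'$ is nonnegative, $\int(y_i-\bar y_i)^2\,d\nu'\le10c$. By Cauchy–Schwarz, replacing $y$ by $\bar y$ changes the integrals of $y_i$ and $y_iy_j$ by $O(\sqrt c)$.

Normalize $\nu'$ and draw $O(\gamma_0^{-2}\log d)$ independent rows $\bar y$ from it. If $c$ is small enough, these rows preserve all two-way marginals within $\gamma_0$, with overall probability at least $0.9$. This is polynomial-time post-processing of a private output, which contradicts the result of [26]. ∎
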